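# Reinforcement Learning from LTL Specifications with Optimality Guarantees for Arbitrary MDPs and Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A task written in Linear Temporal Logic (LTL) is usually learned by maximizing a discounted reward in its place. Shao and Kwiatkowska proved that a reward built on a bounded counter of accepting states preserves optimality in finite Markov Decision Processes (MDPs). We show that an unbounded counter, which also controls the discount, gives a guarantee for every measurable MDP and every class of policies. For each $\varepsilon>0$ and all sufficiently patient parameters, every policy that maximizes the reward satisfies the specification with probability within $\varepsilon$ of the best in its class. No recurrence, mixing or observability assumption is made. Maximizers exist under standard conditions, and they remain exactly optimal in finite MDPs. For stochastic finite-state controllers under partial observation, we give explicit parameters and prove that rewards of order $1/n$ at the $n$-th accepting visit are the sharp threshold. With a bounded counter, the guarantee can fail on four states.

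## 1 Introduction

Linear Temporal Logic (LTL) describes tasks that never finish, such as patrolling a building while avoiding hazards. When the dynamics are unknown, the task is commonly translated into a Büchi automaton, and a reinforcement learning (RL) agent is paid for visiting accepting states. This is justified only if a policy that earns the most also has the best chance of satisfying the task.

Shao and Kwiatkowska [2023] prove such a guarantee for a general reward structure. A counter, capped at $K$, records the accepting visits. A visit made at counter value $n$ pays $R_n$ and discounts the future by $1-R_n$, and all other steps are discounted by $\gamma$. Their main theorem provides $U$ and $\gamma$ such that, whenever $0<R_n\le U$, a reward-optimal deterministic memoryless policy is optimal for the specification. The proof relies on there being finitely many states and policies. It therefore does not cover continuous systems, stochastic policy networks or randomized controllers with partial observations. The existing guarantees for general state spaces and policy classes assume that failing paths make boundedly many accepting visits in expectation, uniformly over all policies. This assumption can fail even with four states.

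In this paper we remove these assumptions. We drop the cap on the counter and let both $U$ and $\gamma$ depend on its value. Earlier proofs show that the expected reward of every policy is close to its satisfaction probability, which is false in our setting. We instead show that a reward maximizer is unlikely to fail late, since another policy could then imitate its early behaviour and earn more.

The contributions are: (i) an $\varepsilon$-optimality guarantee for arbitrary MDPs, policy classes and LTL formulae, with exact optimality in finite MDPs; (ii) explicit parameters for stochastic finite-state controllers, together with an exact characterization of the reward profiles that work for them; and (iii) counterexamples showing that, in general, one cannot cap the counter, use a constant discount below one, choose parameters independently of the environment, or take $\varepsilon=0$.

### Related Work

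Hahn *et al.* [2019] and Bozkurt *et al.* [2020] gave optimality-preserving rewards for finite MDPs, and Shao and Kwiatkowska [2023] added the counter. Alur *et al.* [2021] proved that discounted reward machines cannot preserve optimality independently of the transition probabilities. Le *et al.* [2024] and Palasamudram *et al.* [2026] obtained asymptotically optimal learning without knowledge of those probabilities, again in finite MDPs.

The closest results are due to Kazemi and Soudjani [2020], for Borel state spaces, and Voloshin *et al.* [2023], for general policy classes. Both bound the error by a multiple of $\sup_\pi O_\pi$, where $O_\pi$ is the expected number of accepting visits conditioned on failure. Voloshin *et al.* suggest that compactness and continuity might suffice and leave the question open. Example 1 answers it negatively for their reward, and Theorem 2 gives a guarantee that holds even when $\sup_\pi O_\pi=\infty$. Abate *et al.* [2026] also treat general state spaces, but study certificates for a given almost-surely satisfying policy.

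Several ingredients have precedents. Discounting with a growing horizon is studied by Hutter [2006]. Spending a summable error budget on successive accepting visits is familiar from countable MDPs [Kiefer *et al.*, 2019]. Yang *et al.* [2023] relate continuity of a return to its learnability. Our main argument is related to the inequality of Simons [1972], from which the existence of one suitable reward sequence can be extracted. We give a direct proof that covers all sufficiently slow sequences and also approximate maximizers.

## 2 Preliminaries

### 2.1 Markov Decision Processes

**Definition 1 (MDP).** An MDP $\mathcal M=(S,s_0,A,T,\mathcal{AP},L)$ has measurable spaces $S$ of states and $A$ of actions, an initial state $s_0$, a stochastic kernel $T(\cdot\mid s,a)$, a finite set $\mathcal{AP}$ of propositions and a measurable labelling $L:S\to2^{\mathcal{AP}}$.

A policy $\pi$ is a sequence of stochastic kernels from histories to actions. It induces a probability measure $\mathbb P_\pi$ on infinite paths, with expectation $\mathbb E_\pi$. A *policy class* $\Pi$ is any non-empty set of policies. Partial observation, limited memory and function approximation are all expressed by the choice of $\Pi$.

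We use two standard facts [Baier and Katoen, 2008, Chapter 10]. A finite Markov chain almost surely enters a bottom strongly connected component (BSCC) and visits all its states infinitely often. In a finite MDP, maximal reachability and Büchi probabilities are attained by deterministic memoryless policies.

### 2.2 Linear Temporal Logic

LTL formulae are built from $\mathcal{AP}$ using Boolean connectives, next and until. We write $\mathsf G$ for "always" and $\mathbb P_\pi(\varphi)$ for the probability that $L(s_0)L(s_1)\cdots$ satisfies $\varphi$.

Every formula is recognized by a deterministic parity automaton [Baier and Katoen, 2008; Piterman, 2007]. Its states carry integer priorities, and it accepts when the largest priority seen infinitely often is even. A Büchi automaton accepts when it visits accepting states infinitely often.

### 2.3 Reinforcement Learning

At step $t$ the learner receives a reward $r_t$ and a discount $\lambda_t$. The expected return of a policy is

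$$G(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}r_t\prod_{s<t}\lambda_s\Big].$$

We call $\pi\in\Pi$ an *$\eta$-maximizer* if $G(\pi)\ge\sup_\Pi G-\eta$, and a *maximizer* if this holds with $\eta=0$.

## 3 Our Method

We first pass from the formula to a Büchi condition and form a product with an unbounded counter. We then define the reward structure, state the guarantee, and discuss how to choose the parameters and learn a policy.

### 3.1 Problem Formulation

Given $\mathcal M$, $\Pi$, $\varphi$ and $\varepsilon\in(0,1)$, we seek rewards and discounts for which every maximizer $\pi$ satisfies

$$\mathbb P_\pi(\varphi)\ge\sup_{\pi'\in\Pi}\mathbb P_{\pi'}(\varphi)-\varepsilon.\tag{1}$$

### 3.2 Büchi Automata

A limit-deterministic Büchi automaton (LDBA) asks the agent to choose a jump, which the policies in $\Pi$ may be unable to do. We use a variant of the usual parity-to-LDBA construction in which the jump occurs at a fixed time.

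**Definition 2 (Delayed automaton).** For $D\in\mathbb N$, the deterministic Büchi automaton $\mathcal A_D$ runs a deterministic parity automaton for $\varphi$ together with a clock that stops at $D$. From time $D$ on, it stores the largest priority seen since time $D$. A state is accepting if the clock has stopped and the current priority is even and equals the stored one.

### 3.3 Product MDP

**Definition 3 (Product MDP).** The product of $\mathcal M$ with a deterministic Büchi automaton $(Q,q_0,\Delta,Q_F)$ has states $X=S\times Q$, initial state $x_0=(s_0,\Delta(q_0,L(s_0)))$ and accepting set $F=S\times Q_F$. Action $a$ moves $(s,q)$ to $(s',\Delta(q,L(s')))$, where $s'\sim T(\cdot\mid s,a)$.

Step $t$ is *accepting* if $x_{t+1}\in F$. The *counter* $n_t$ is the number of accepting steps before step $t$, and $Z=\lim_t n_t$. We put

$$v(\pi)=\mathbb P_\pi(Z=\infty),\qquad v^*=\sup_{\pi\in\Pi}v(\pi),$$

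and call $\pi$ *$\varepsilon$-optimal* if $v(\pi)\ge v^*-\varepsilon$.

The automaton state and the counter are functions of the history, so $\mathcal M$ and the product have the same policies. We also write $T$ for the product kernel. Our results on rewards use only that the product is an MDP with a measurable set $F$. They therefore apply to LDBA products as well, with unavailable actions treated as copies of available ones.

**Example 1.** Take states $0,1,2,\bot$, with initial state $0$ and sink $\bot$. Only $\bot$ is labelled $c$. The task is $\mathsf G\neg c$, so the other states are accepting. Fix $\delta\in(0,1)$. The transitions are:

| State | Action *slow* | Action *fast* |
|---|---|---|
| $0$ | to $\bot$ with probability $\delta$, otherwise to $1$ | to $1$ |
| $1$ | to $1$ | to $2$ |
| $2$ | to $1$ | to $\bot$ |

Let $\Pi=\{\pi_\theta:\theta\in[0,1]\}$, where $\pi_\theta$ plays *fast* independently with probability $\theta$ at each step. Then $v(\pi_0)=1-\delta$, while $v(\pi_\theta)=0$ for $\theta>0$. A small $\theta$ gains $\delta\theta$ at once and causes failure only at a rate of about $\theta^2$. Theorem 4 shows that every reward with a capped counter prefers this trade, so that all its maximizers fail almost surely.

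The following elementary theorem connects the Büchi condition to the formula. Its proof is in Appendix A.1.

**Theorem 1 (Satisfiability equivalence in the limit).** *Let $v_D$ and $v_D^*$ refer to the product with $\mathcal A_D$. As $D\to\infty$, we have $v_D(\pi)\uparrow\mathbb P_\pi(\varphi)$ for every $\pi$, and $v_D^*\uparrow\sup_{\pi\in\Pi}\mathbb P_\pi(\varphi)$.*

#### Reward Structure for LTL Learning

**Definition 4 (Reward structure).** A reward structure consists of rewards $R_n\in[0,1)$ with $\sum_nR_n=\infty$ and discounts $\gamma_n\in(0,1)$, for $n\ge0$. It assigns

$$(r_t,\lambda_t)=\begin{cases}(R_{n_t},\,1-R_{n_t})&\text{if step }t\text{ is accepting},\\(0,\,\gamma_{n_t})&\text{otherwise.}\end{cases}$$

We write $w_n=\prod_{k<n}(1-R_k)$ and, for $n\ge1$, $c_n=w_{n-1}-w_n$. Thus $w_0=1$, $0<w_n\downarrow0$ and $\sum_{i>n}c_i=w_n$.

The structure of Shao and Kwiatkowska corresponds to constant $\gamma_n$ and $R_n=R_K>0$ for $n\ge K$.

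Let $\ell_k$ be the number of non-accepting steps taken while the counter equals $k$, and define

$$g_n(\pi)=\mathbb E_\pi\Big[\mathbf 1\{Z\ge n\}\prod_{k<n}\gamma_k^{\ell_k}\Big].$$

If each non-accepting step at counter $k$ independently killed the path with probability $1-\gamma_k$, then $g_n(\pi)$ would be the probability of reaching counter $n$ alive. This sequence is non-increasing and does not depend on the rewards. It satisfies $g_n(\pi)\le\mathbb P_\pi(Z\ge n)$, so its limit satisfies $g_\infty(\pi)\le v(\pi)$.

**Lemma 1.** *For every policy, $G(\pi)=\sum_{n\ge1}c_ng_n(\pi)$. Moreover, there are numbers $\tau_t\to0$, depending only on the reward structure, such that on every path*

$$\sum_{u\ge t}r_u\prod_{s<u}\lambda_s\le\prod_{s<t}\lambda_s\le\tau_t.$$

The proof is in Appendix A.2. The second part shows that returns can still be estimated from finite episodes. We now state the main theorem.

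**Theorem 2 (Optimality guarantee).** *Fix any product MDP, any policy class $\Pi$ and $\varepsilon\in(0,1)$. There are thresholds $\bar\gamma_n\in(0,1)$ such that, for every choice of discounts $\gamma_n\in[\bar\gamma_n,1)$, there are bounds $U_n\in(0,1)$ with $\sum_nU_n=\infty$ and the following property.*

*Consider any reward structure with these discounts and with $R_n\le U_n$ for all $n$, or more generally with $w_n\ge\prod_{k<n}(1-U_k)$ for all $n$. Then:*

*(a) Every maximizer $\pi$ is $\varepsilon$-optimal, and $|G(\pi)-v^*|\le\varepsilon$.*

*(b) Every $\eta$-maximizer $\pi$ satisfies $\mathbb P_\pi(Z\ge n)\ge v^*-\varepsilon-2\eta/w_n$ for all $n$.*

*Proof sketch.* The complete proof is in Appendix A.3. The thresholds $\bar\gamma_n$ are chosen so that one nearly optimal policy loses little to discounting. The closure of the set of sequences $g(\pi)$ is compact. This gives counter values $N_1<N_2<\cdots$ such that every sequence has a competitor that nearly matches it up to $N_j$ and never falls much below its value at $N_{j+1}$.

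We choose $U_n$ so that little reward is paid within each block $[N_j,N_{j+1})$. Comparing a maximizer with its competitors shows that the return it loses after $N_j$ decays geometrically, much faster than $w_{N_j}$. Its total probability of late failure is therefore small. ∎

Theorem 2 needs no assumptions, but the existence of a maximizer does. The next proposition gives two sufficient conditions, proved in Appendix A.4.

**Proposition 1 (Existence).** *Every reward structure has a maximizer in each of the following cases.*

*(i) $\Pi$ contains all policies, $A$ is compact metric, and $a\mapsto T(E\mid x,a)$ is continuous for every state $x$ and measurable set $E$. Some maximizer is then deterministic and depends only on $(x_t,n_t)$.*

*(ii) $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta$ compact metric, and the policies have action densities $\pi_\theta(a\mid h)$, with respect to a fixed $\sigma$-finite measure, that are continuous in $\theta$ for each action $a$ and history $h$. In this case $G(\pi_\theta)$ is continuous in $\theta$.*

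Case (i) includes every MDP with finitely many actions, whatever its state space. Case (ii) includes softmax and non-degenerate Gaussian networks with weights in a compact set. It also includes the class of all observation-based policies when actions and observations are finite, since their parameters form a countable product of simplices.

To obtain (1), choose $D$ with $v_D^*\ge\sup_\Pi\mathbb P_\pi(\varphi)-\varepsilon/2$ and use $\mathbb P_\pi(\varphi)\ge v_D(\pi)$.

**Corollary 1.** *For every $\mathcal M$, $\Pi$, $\varphi$ and $\varepsilon$, and all sufficiently large $D$, the reward structures that Theorem 2 provides for $\mathcal A_D$ and accuracy $\varepsilon/2$ ensure (1) for every maximizer.*

In the finite setting the conclusion stays exact, even for randomized and history-dependent maximizers. The proof is in Appendix A.5.

**Proposition 2 (Finite MDPs).** *Let $X$ and $A$ be finite and let $\Pi$ contain all policies. There is $U>0$ such that, if $R_n\le U$ for all $n$ and $\sum_n(1-\gamma_n)\le U$, then every maximizer has $v(\pi)=v^*$.*

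### 3.4 Choosing the Key Parameters

Suppose that $A$ is finite, the product has $m\ge2$ states, and its non-zero transition probabilities are at least $p\in(0,1]$. Let $o:X\to O$ be an observation map with $O$ finite. A *controller* $\theta$ plays $a$ at $x$ with probability $\theta(a\mid o(x))$, so it has $d=|O||A|$ entries.

This covers noisy observations and finite memory: the last observation and the memory become part of the state, and the memory update becomes part of the action. The controller need not see the labels or the counter.

**Theorem 3 (Explicit parameters).** *Let $\Pi$ be the class of controllers and $\varepsilon\in(0,1)$. Take an integer $M\ge\big(40md/(\varepsilon p)\big)^{d(2m)^{d+2}}$ and set*

$$\gamma_n=1-\frac1{M(n+1)(n+2)},\qquad U=\frac{\varepsilon}{10\,(6m+13)^{d+1}\ln M}.$$

*Consider any reward structure with these discounts and with $R_n\le U/(n+2)$, or more generally $w_n\ge(n+1)^{-U}$, for all $n$. Then maximizers exist and conclusions (a) and (b) of Theorem 2 hold. Moreover, a rounding rule that uses only $m$, $d$ and $M$ turns every $(\varepsilon/2)$-maximizer into an $\varepsilon$-optimal controller.*

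The proof, in Appendix A.6, constructs the competitors by deleting small action probabilities. The constants are worst-case bounds and are not intended as practical settings.

### 3.5 LTL Learning with Policy Search

In case (ii) of Proposition 1, fix a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta$. In round $k$, run each of the first $k$ policies for $k^3$ episodes of length $k$. Output the parameter $\hat\theta_k$ with the largest mean return.

**Corollary 2.** *With the parameters of Theorem 2 or 3, almost surely every accumulation point of $(\hat\theta_k)$ is $\varepsilon$-optimal.*

*Proof.* By Lemma 1 and Hoeffding's inequality, some estimate in round $k$ errs by more than $\tau_k+1/k$ with probability at most $2ke^{-2k}$. By the Borel–Cantelli lemma and continuity, $G(\pi_{\hat\theta_k})\to\max_\Pi G$ almost surely. Every accumulation point is then a maximizer. ∎

## 4 Sensitivity Analysis

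We now determine how far the parameters can be relaxed. The proof of the next theorem is in Appendix A.7.

**Theorem 4 (Sharpness).**

*(a) In Example 1, if $\liminf_n nw_n=0$, then every maximizer has $v(\pi)=0$. This holds for all discounts, including $\gamma_n=1$.*

*(b) Let $u_n\in[0,1]$ with $\sum_nu_n=\infty$. Call $(u_n)$ adequate if, for every finite product, observation map and $\varepsilon$, there are discounts and $\alpha\in(0,1)$ such that the rewards $R_n=\alpha u_n$ make every maximizing controller $\varepsilon$-optimal. Then*

$$(u_n)\text{ is adequate}\iff\sum_{k<n}u_k=O(\log n).$$

*(c) For every positive sequence $\omega_n\to0$ and every $\delta\in(0,1)$, there is a countable product MDP with two actions such that, with all policies allowed, $v^*\ge1-\delta$ and the following holds. Whenever $w_n\gamma_0\cdots\gamma_{n-1}=O(\omega_n)$, every maximizer has $v(\pi)=0$.*

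Part (a) applies to every capped counter and to the rewards of Hahn *et al.*, Bozkurt *et al.* and Voloshin *et al.*, for all of which $w_n$ decays geometrically. Part (c) with $\omega_n=1/(n+1)$ gives a single fully observed MDP that defeats every capped counter and every constant discount below one. With $\omega_n=w_n$, it shows that no one reward structure works in all environments.

Three further limitations are unavoidable.

- **The accuracy must be positive.** Suppose that at each non-accepting state $k\ge1$ the agent may move to $k+1$, or stop and win with probability $1-2^{-k}$. Maximizers exist, but no policy attains $v^*=1$.
- **Maximizers need not exist.** If the initial action $i\in\mathbb N$ yields exactly $i$ consecutive accepting steps and then failure, the returns $1-w_i$ have no maximum.
- **Approximate maximizers need not be $\varepsilon$-optimal.** In Example 1, $G(\pi_\theta)\to G(\pi_0)$ as $\theta\downarrow0$, although $v(\pi_\theta)=0$. This is why Theorem 2(b) concerns finitely many visits and Theorem 3 uses rounding.

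## 5 Conclusion

An unbounded counter extends the optimality guarantee for LTL rewards, with arbitrarily small loss, from finite MDPs to all measurable MDPs and policy classes. For stochastic finite-state controllers the parameters are explicit, and logarithmic growth of the summed rewards is the exact limit. In general the parameters must depend on the environment, and our proof does not compute them. Deriving them from drift conditions on continuous systems, and testing decaying rewards experimentally, are left for future work.

## References

- A. Abate, D. Contro, M. Giacobbe, A. Martínez-Suñé and D. Roy. Value functions as supermartingale certificates. arXiv:2605.31524, 2026.
- C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.
- R. Alur, S. Bansal, O. Bastani and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272, 2021.
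- C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- A. K. Bozkurt, Y. Wang, M. Zavlanos and M. Pajic. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. *ICRA*, 2020.
- A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
- M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd edition. Springer, 2012.
- E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi and D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. *TACAS*, 2019.
- M. Hutter. General discounting versus average reward. *ALT*, 2006.
- M. Kazemi and S. Soudjani. Formal policy synthesis for continuous-space systems via reinforcement learning. arXiv:2005.01319, 2020.
- S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Büchi objectives in countable MDPs. *ICALP*, 2019.
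- X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich and L. Ong. Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. *NeurIPS*, 2024.
- A. Palasamudram, J. Svoboda, S. Bansal and K. Chatterjee. Reinforcement learning for reachability: guaranteeing asymptotic optimality. arXiv:2605.24740, 2026.
- N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
- D. Shao and M. Kwiatkowska. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. *IJCAI*, 2023.
- S. Simons. A convergence theorem with boundary. *Pacific Journal of Mathematics* 40(3), 1972.
- C. Voloshin, A. Verma and Y. Yue. Eventual discounting temporal logic counterfactual experience replay. *ICML*, 2023.
- C. Yang, M. Littman and M. Carbin. Computably continuous reinforcement-learning objectives are PAC-learnable. arXiv:2303.05518, 2023.

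## A Theoretical Results: Proofs

### A.1 Proof of Theorem 1

The stored priority is eventually constant. Hence $\mathcal A_D$ accepts exactly when the largest priority seen from time $D$ on is even and occurs infinitely often. In that case the parity automaton accepts, and so does $\mathcal A_{D+1}$.

Conversely, a word accepted by the parity automaton is accepted by $\mathcal A_D$ once $D$ exceeds the last occurrence of each priority that occurs finitely often. The languages therefore increase to that of $\varphi$. Continuity of measure gives the first claim, and exchanging the suprema over $D$ and $\pi$ gives the second. ∎

### A.2 Proof of Lemma 1

The $n$-th accepting step, if it occurs, pays $R_{n-1}$ under the accumulated discount $w_{n-1}\prod_{k<n}\gamma_k^{\ell_k}$. Since $w_{n-1}R_{n-1}=c_n$, the formula for $G$ follows.

Since $r_u\le1-\lambda_u$, the first inequality follows by telescoping. For the second, fix $n\ge1$ and $t\ge n$. Either at least $n$ of the first $t$ steps are accepting, or at least $t-n$ are non-accepting steps at counter values below $n$. Thus

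$$\prod_{s<t}\lambda_s\le\max\Big\{w_n,\ \big(\max_{k<n}\gamma_k\big)^{t-n}\Big\}.$$

Let $t\to\infty$ and then $n\to\infty$. ∎

### A.3 Proof of Theorem 2

Put $b=\varepsilon/10$. Let $\mathcal D$ be the set of non-increasing sequences $(g_n)_{n\ge0}$ in $[0,1]$. It is compact and metrizable under pointwise convergence. For $g\in\mathcal D$, define $G(g)=\sum_{i\ge1}c_ig_i$, which is continuous in $g$, and

$$\Phi_g(n)=\sum_{i>n}c_i(g_n-g_i)=\sum_{k\ge n}w_k(g_k-g_{k+1}).\tag{2}$$

The two sums agree on exchanging the order of summation. The second shows that $\Phi_g(n)\le1$ and $\Phi_g(n)\downarrow0$.

**Lemma 2.** *Let $\mathcal K\subseteq\mathcal D$ be closed, $n\ge0$ and $\xi>0$. There is $n'>n$ such that every $g\in\mathcal K$ has a competitor $g'\in\mathcal K$ with*

$$g'_i\ge g_i-\xi\ \text{ for } i\le n,\qquad g'_i\ge g_{n'}-\xi\ \text{ for all } i.$$

*Proof.* Otherwise, for each $k>n$ choose $g^k\in\mathcal K$ that has no competitor for $n'=k$. A subsequence converges to some $g'\in\mathcal K$. Fix $I\ge n$ with $g'_I\le g'_\infty+\xi/2$. For large $k\ge I$ in the subsequence, $|g^k_i-g'_i|\le\xi/2$ for all $i\le I$. Then $g^k_k\le g^k_I\le g'_\infty+\xi$. So $g'$ is a competitor for $g^k$, a contradiction. ∎

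**Lemma 3.** *Let $g\in\mathcal D$, $\eta\ge0$ and $0<N_1<N_2<\cdots$ be integers. Suppose that, for all $j\ge1$,*

$$w_{N_j}\ge(1-b)^j,\qquad\Phi_g(N_j)\le\eta+2b^j.\tag{3}$$

*Then $g_{N_1}\ge G(g)-b$, and $g_n\ge G(g)-4b-\eta/w_n$ for all $n$.*

*Proof.* We have $G(g)\le(1-w_{N_1})+g_{N_1}\le b+g_{N_1}$. This proves the first claim, and the second for $n\le N_1$.

For $n>N_1$, write $\Phi_j=\Phi_g(N_j)$. Set $h_0=0$ and $h_j=\min\{(1-b)^{-j-1},1/w_n\}$ for $j\ge1$. If $N_j\le k<N_{j+1}$ and $k<n$, then $1/w_k\le h_j$. By (2) and summation by parts,

$$g_{N_1}-g_n\le\sum_{j\ge1}h_j(\Phi_j-\Phi_{j+1})=\sum_{j\ge1}(h_j-h_{j-1})\Phi_j\le\frac\eta{w_n}+\sum_{j\ge1}\frac{2b^j}{(1-b)^{j+1}}.$$

The last sum equals $2b/((1-b)(1-2b))\le3b$. ∎

**Choice of discounts.** Fix $\pi^\circ\in\Pi$ with $v(\pi^\circ)\ge v^*-b$. On $\{Z=\infty\}$ every $\ell_k$ is finite. By dominated convergence there is $\bar\gamma_k\in(0,1)$ with

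$$\mathbb E_{\pi^\circ}\big[\mathbf 1\{Z=\infty\}(1-\bar\gamma_k^{\ell_k})\big]\le b\,2^{-k-1}.$$

Let $\gamma_k\in[\bar\gamma_k,1)$. Since $1-\prod_ka_k\le\sum_k(1-a_k)$ for $a_k\in[0,1]$, we get $g_n(\pi^\circ)\ge v^*-2b$ for all $n$. Hence, for every choice of rewards,

$$\sup_\Pi G\ge v^*-2b.\tag{4}$$

**Choice of reward bounds.** Let $\mathcal K$ be the closure of $\{g(\pi):\pi\in\Pi\}$. It does not depend on the rewards. Put $\xi_j=(b/(2e))^{j+1}$ and $N_0=0$. Let $N_{j+1}$ be given by Lemma 2 for $n=N_j$ and $\xi=\xi_j$, and define

$$U_n=1-(1-b)^{1/(N_{j+1}-N_j)}\qquad\text{for }N_j\le n<N_{j+1}.$$

Then $\prod_{k<N_j}(1-U_k)=(1-b)^j\to0$, so $\sum_nU_n=\infty$. Every reward structure allowed by the theorem satisfies the first condition in (3).

**Comparison with competitors.** Fix such a structure and an $\eta$-maximizer $\pi$. Write

$$g=g(\pi),\qquad\Phi_j=\Phi_g(N_j),\qquad\beta_j=1-w_{N_{j+1}}/w_{N_j}\in[0,1).$$

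By continuity, $G(g')\le G(g)+\eta$ for all $g'\in\mathcal K$. For the competitor $g'$ given by Lemma 2 at stage $j$, this yields

$$\eta+\xi_j\ge\sum_{i>N_j}c_i(g_{N_{j+1}}-g_i)\ge\Phi_{j+1}-(w_{N_j}-w_{N_{j+1}})(g_{N_j}-g_{N_{j+1}}).$$

By (2), $w_{N_{j+1}}(g_{N_j}-g_{N_{j+1}})\le\Phi_j-\Phi_{j+1}$. Therefore

$$\Phi_{j+1}\le\eta+\xi_j+\frac{\beta_j}{1-\beta_j}(\Phi_j-\Phi_{j+1}).$$

Multiplying by $1-\beta_j$ and rearranging gives $\Phi_{j+1}-\eta\le\xi_j+\beta_j(\Phi_j-\eta)$. Since $\Phi_0\le1$, iteration yields

$$\Phi_j-\eta\le\prod_{k<j}\beta_k+\sum_{i<j}\xi_i\prod_{i<k<j}\beta_k.\tag{5}$$

We have $\prod_{k<j}(1-\beta_k)=w_{N_j}\ge(1-b)^j$, so the AM–GM inequality gives $\sum_{k<j}\beta_k\le bj$. By AM–GM again, the product of any $r\ge1$ of $\beta_0,\dots,\beta_{j-1}$ is at most

$$(bj/r)^r=b^r\Big(1+\frac{j-r}r\Big)^r\le b^re^{j-r}.$$

The final bound also holds for the empty product. Substituting in (5),

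$$\Phi_j-\eta\le b^j+\sum_{i<j}\xi_i\,b^{j-i-1}e^{i+1}=b^j+b^j\sum_{i<j}2^{-i-1}\le2b^j.$$

This is the second condition in (3).

**Conclusion.** Lemma 3 and (4) give

$$\mathbb P_\pi(Z\ge n)\ge g_n\ge G(\pi)-4b-\eta/w_n\ge v^*-6b-2\eta/w_n,$$

which proves (b). For $\eta=0$, letting $n\to\infty$ gives $v^*\ge v(\pi)\ge G(\pi)-4b\ge v^*-6b$. This proves (a). ∎

### A.4 Proof of Proposition 1

(i) We use the measurable maximum theorem [Aliprantis and Border, 2006, Theorem 18.19]. If $A$ is compact metric and $f(x,a)$ is measurable in $x$ and continuous in $a$, then $\max_af(x,a)$ is measurable and is attained by a measurable selector.

Set $V_0=0$ and

$$Q_t(x,n,a)=\int\big(r+\lambda V_t(y,n')\big)\,T(dy\mid x,a),\qquad V_{t+1}(x,n)=\max_aQ_t(x,n,a).$$

Here $r$, $\lambda$ and $n'$ are the reward, discount and new counter on entering $y$ with counter $n$. Bounded measurable functions are uniform limits of simple functions, so $Q_t$ is continuous in $a$. By induction, $V_t$ is measurable and is the optimal $t$-step return.

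Apply Lemma 1 to the reward structure started at counter $n$. It shows that $V_t(\cdot,n)$ converges uniformly to the optimal return $V(\cdot,n)$. Hence $Q_t(\cdot,n,\cdot)$ converges uniformly to a function $Q(\cdot,n,\cdot)$ that is continuous in $a$, and $V=\max_aQ$.

Follow a measurable maximizing selector. Iterating the last identity $t$ times shows that its expected $t$-step return is at least $V(x_0,0)-\tau_t$. It is therefore a maximizer.

(ii) The law of the first $t$ steps has density $\prod_{s<t}\pi_\theta(a_s\mid h_s)$ with respect to a measure that does not depend on $\theta$. By Scheffé's lemma, the expected $t$-step return is continuous in $\theta$. By Lemma 1, $G(\pi_\theta)$ is the uniform limit of these functions. It is thus continuous and attains its maximum. ∎

### A.5 Proof of Proposition 2

**Lemma 4.** *Consider a Markov chain with $m$ states whose non-zero transition probabilities are at least $q$, and let $H=mq^{-m}$. From any initial state, $\mathbb E[Z;Z<\infty]\le H$ and, for $n\ge1$,*

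$$g_\infty\ge\mathbb P(Z=\infty)-H\sum_{k\ge0}(1-\gamma_k),\qquad g_n-g_\infty\le\frac Hn+H\sum_{k\ge n}(1-\gamma_k).$$

*Proof.* From any state, a BSCC is entered within $m$ steps with probability at least $q^m$. The entry time thus has mean at most $H$. Almost surely on $\{Z<\infty\}$, this BSCC has no accepting state, so $Z$ is at most the entry time.

From any state where a further accepting step is possible, one occurs within $m$ steps with probability at least $q^m$. Hence $\mathbb P(Z>k,\ \ell_k\ge im)\le(1-q^m)^i$, which gives $\mathbb E[\ell_k;Z>k]\le H$. It follows that

$$\mathbb E\Big[\mathbf 1\{Z=\infty\}\Big(1-\prod_{k\ge n}\gamma_k^{\ell_k}\Big)\Big]\le H\sum_{k\ge n}(1-\gamma_k).$$

For $n=0$ this is the first displayed claim. For the second, $g_n-g_\infty$ is at most the left side plus $\mathbb P(n\le Z<\infty)\le H/n$. ∎

Now let $m=|X|$, let $p$ be the least non-zero transition probability, and put $H=mp^{-m}$. Let $W(x)$ be the maximal Büchi probability from $x$, and write $T_aW(x)=\sum_yT(y\mid x,a)W(y)\le W(x)$. Choose $\mu\in(0,1]$ no larger than any positive number of the form $W(x)$ or $W(x)-T_aW(x)$. Set $U=\mu/(4H)$, and let $V$ and $Q$ be as in A.4.

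Lemma 4, applied to an optimal deterministic memoryless Büchi policy, gives $V(x,n)\ge W(x)-UH$.

Conversely, a path with $Z$ further accepting steps has return at most $1-(1-U)^Z$. Following Hahn *et al.* [2019], the expectation of this bound is a reachability probability in the finite MDP where each accepting step is diverted to a target with probability $U$. Its maximum is attained by a deterministic memoryless policy. For that policy it is at most

$$\mathbb P(Z=\infty)+U\,\mathbb E[Z;Z<\infty]\le W(x)+UH.$$

Thus $|V(x,n)-W(x)|\le UH$. Since $|r+\lambda z-z|\le U$ for $z\in[0,1]$, we also have $|Q(x,n,a)-T_aW(x)|\le2UH$.

Let $\pi$ be a maximizer. After any history of positive probability, its continuation return is $V(x_t,n_t)$ and it plays only actions with $Q=V$. Otherwise it could be improved after that history, because all discounts are positive. These actions satisfy $W-T_aW\le3UH<\mu$, and hence $W=T_aW$. So $W(x_t)$ is a bounded martingale, and $W(x_0)=\mathbb E_\pi[\lim_tW(x_t)]$.

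Let $E_s$ be the event that an accepting step occurs at time $s$ or later. For $t\ge s$,

$$V(x_t,n_t)\le\mathbb P_\pi(E_s\mid\text{history up to }t),$$

and the right side tends to $\mathbf 1_{E_s}$ by Lévy's zero–one law. So $V(x_t,n_t)\to0$ almost surely on $\{Z<\infty\}$. There $W(x_t)$ is eventually below $\mu$, and hence zero. Therefore $v^*=W(x_0)\le\mathbb P_\pi(Z=\infty)$. ∎

### A.6 Proof of Theorem 3

Put $b=\varepsilon/10$, $B=4md/(bp)$ and $J=6m+13$. Note that $M\ge\max\{2,m,d,1/p,1/b\}$. Maximizers exist by Proposition 1(ii). By Bernoulli's inequality,

$$1-\frac U{n+2}\ge\Big(\frac{n+1}{n+2}\Big)^U,$$

so the bound on $R_n$ implies the bound on $w_n$. We verify (4) and (3), after which (a) and (b) follow as at the end of A.3.

**Step 1: a good controller without very small entries.** Fix a controller $\theta$. We construct $\theta^\circ$ with the same support, with non-zero entries at least $\frac12B^{-md(2m)^d}$, and with $v(\theta^\circ)\ge v(\theta)-b$. The idea of shrinking a vector while preserving comparisons between its small integer combinations goes back to Frank and Tardos [1987].

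The transient set $C$ and the BSCCs of the induced chain $P$ depend only on the support. If $x_0\notin C$, so does $v(\theta)$, and uniform distributions on the support suffice.

For $x_0\in C$ we use the forest formula [Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3]. A forest is a map $\phi:C\to X$ whose iteration leads every state out of $C$, and its weight is $\prod_{x\in C}P(x,\phi(x))$. The probability of first leaving $C$ at $y$ is the fraction of the total weight carried by forests that lead $x_0$ to $y$.

Expanding each transition probability over actions and dropping zero terms gives

$$v(\theta)=\rho(\theta):=\frac{\sum_{i\in I_+}\alpha_i\theta^{u_i}}{\sum_{i\in I}\alpha_i\theta^{u_i}}.$$

Here $I_+\subseteq I$, $|I|\le(md)^m$ and $\alpha_i\in[p^m,1]$, and each $\theta^{u_i}$ is a monomial of degree at most $m$ in the non-zero entries. The same formula holds for every controller with this support.

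Let $z=-\ln\theta$ on the support, and let $\Lambda=m\ln B$. For each integer vector $u$ with $\|u\|_1\le2m$, impose on $z'$ the constraint

$$u\cdot z'=u\cdot z\ \text{ if }|u\cdot z|\le\Lambda,\qquad u\cdot z'\ge\Lambda\ \text{ if }u\cdot z>\Lambda.$$

This polyhedron contains $z$ and lies in the non-negative orthant, so it has a vertex $z'$. The vertex solves a non-singular integer system of order at most $d$, whose rows have 1-norm at most $2m$ and whose right sides are at most $\Lambda$ in absolute value. Cramer's rule gives $\|z'\|_\infty\le d(2m)^d\Lambda$. Put $\tilde\theta=e^{-z'}$.

Choose $i_0$ maximizing $\theta^{u_i}$, and divide the numerator and denominator of $\rho$ by the monomial with exponent $u_{i_0}$. Each resulting monomial either has the same value at $\theta$ and $\tilde\theta$, or is at most $B^{-m}$ at both. So the numerator and denominator each change by at most $(md/B)^m$, and both denominators are at least $p^m$. Hence

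$$|\rho(\tilde\theta)-\rho(\theta)|\le2\big(md/(Bp)\big)^m\le b/2.$$

Taking $u$ to be a unit vector shows that, at each observation, the entries of $\tilde\theta$ sum to within $\zeta:=dB^{-m}\le b/(4m)$ of one. Normalize them to obtain $\theta^\circ$. This multiplies each original monomial by a factor between $(1+\zeta)^{-m}$ and $(1-\zeta)^{-m}$. It therefore multiplies $\rho$ by at least $1-2m\zeta\ge1-b/2$. Thus $\theta^\circ$ has the required properties.

For $\theta^\circ$, Lemma 4 applies with

$$H=m(2/p)^mB^{m^2d(2m)^d}\le b\,B^{m+m^2d(2m)^d}\le bM.$$

Since $\sum_k(1-\gamma_k)=1/M$, we get $G(\theta^\circ)\ge g_\infty(\theta^\circ)\ge v(\theta)-2b$. Taking the supremum over $\theta$ proves (4).

**Step 2: rounding.** Let $\theta$ be an $\eta$-maximizer, let $g=g(\theta)$, and fix $j\ge1$. Put $y_r=M^{jJ^r}$. The $d+1$ intervals $[1/y_{r+1},1/y_r)$, for $0\le r\le d$, are disjoint, so one of them contains no entry of $\theta$. Let $y=y_r$ for the first such interval.

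At each observation, move the mass of all entries below $y^{-J}$ to a largest entry, which is at least $1/d\ge1/y$. Call the result $\theta'$, and put $g'=g(\theta')$. The non-zero entries of $\theta'$ are at least $1/y$. Its action distributions differ from those of $\theta$ by at most $dy^{-J}$ in total variation.

Set $n=y^{2m+3}$. The non-zero transition probabilities under $\theta'$ are at least $y^{-2}$, so Lemma 4 applies with $H\le y^{2m+1}$. As $\sum_{k\ge n}(1-\gamma_k)\le1/n$, it gives

$$g'_n-g'_\infty\le2H/n\le1/y.$$

Now couple the killed paths of $\theta$ and $\theta'$ until their actions first differ. Each step at counter $k$ raises the counter or kills the path with probability at least $1-\gamma_k$. The expected number of steps before the path is killed or reaches counter $n$ is therefore at most

$$\sum_{k<n}M(k+1)(k+2)\le2Mn^3.$$

A union bound over these steps gives, for $i\le n$,

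$$|g_i-g'_i|\le2dMn^3y^{-J}\le y^{6m+12-J}=1/y.$$

Combining the two estimates,

$$g'_i\ge g_{\min(i,n)}-2/y\qquad\text{for all }i.\tag{6}$$

Hence $\eta\ge G(g')-G(g)\ge\Phi_g(n)-2/y$.

Let $N_j=M^{jJ^{d+1}}-1$. Then $n\le N_j$ and $1/y\le b^j$, so

$$\Phi_g(N_j)\le\eta+2b^j,\qquad w_{N_j}\ge(N_j+1)^{-U}=e^{-bj}\ge(1-b)^j.$$

This proves (3).

Finally, take the rounding with $j=1$. By (6), Lemma 3 and (4),

$$v(\theta')\ge g'_\infty\ge g_{N_1}-2b\ge G(\theta)-3b\ge v^*-5b-\eta.$$

For $\eta\le\varepsilon/2$, this is at least $v^*-\varepsilon$. ∎

### A.7 Proof of Theorem 4

(a) No accepting step follows a non-accepting one, so the discounts $\gamma_n$ play no role. We have $G(\pi_0)=1-\delta$. A union bound gives $g_n(\pi_\theta)\ge1-\delta+\delta\theta-n\theta^2$, and Lemma 1 gives $G(\pi_\theta)\ge g_n(\pi_\theta)-w_n$. Choose $n\ge1$ with $nw_n<\delta^2/4$, and let $\theta=\delta/(2n)$. Then

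$$G(\pi_\theta)\ge1-\delta+\frac{\delta^2}{4n}-w_n>G(\pi_0).$$

So $\pi_0$ is not a maximizer, and every other policy in the class has $v=0$.

(b) Suppose that $\sum_{k<n}u_k\le C\ln(n+1)$ for all $n$. For $\alpha\le1/2$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives $w_n\ge(n+1)^{-2\alpha C}$. Theorem 3 applies once $2\alpha C\le U$.

If instead $\sum_{k<n}u_k/\ln n$ is unbounded, then for every $\alpha\in(0,1)$,

$$w_n\le\exp\Big(-\alpha\sum_{k<n}u_k\Big)\le n^{-2}$$

for infinitely many $n$. Example 1 is a controller problem with a single observation. Part (a), with $\delta=1/4$ and $\varepsilon=1/2$, shows that $(u_n)$ is not adequate.

(c) Put $\delta_k=\delta2^{-k-1}$, and choose $f(k)>k$ with $\omega_{f(k)}\le\delta_0\cdots\delta_k/(k+1)$. The MDP has accepting decision states $0,1,2,\dots$ and starts at $0$. A *round* is one non-accepting step followed by a step into either an accepting state or a rejecting sink. At state $k$ there are two actions.

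- *Go* plays one round. It leads to $k+1$ with probability $1-\delta_k$, and otherwise to the sink.
- *Quit* plays $f(k)-k$ successful rounds through fresh states and then enters the sink.

Always playing *go* shows that $v^*\ge1-\delta$.

A path with $Z=z$ has return $\tilde w_0-\tilde w_z$, where $\tilde w_\infty=0$ and

$$\tilde w_z=\sum_{i>z}c_i\gamma_0\cdots\gamma_{i-1}\le w_z\gamma_0\cdots\gamma_{z-1}=O(\omega_z).$$

We claim that $\tilde w_{f(k)}<\delta_k\tilde w_k$ for some $k$. Otherwise, along the sequence $k_0=0$, $k_{i+1}=f(k_i)$,

$$\tilde w_{k_{i+1}}\ge\tilde w_0\prod_{l\le i}\delta_{k_l}\ge\tilde w_0\,\delta_0\delta_1\cdots\delta_{k_i}\ge\tilde w_0(k_i+1)\,\omega_{k_{i+1}}.$$

Since $\tilde w_0>0$, this contradicts $\tilde w_z=O(\omega_z)$.

At such a state $k$, the action *go* gives $\tilde w_Z$ a conditional expectation of at least $\delta_k\tilde w_k$, whereas *quit* gives exactly $\tilde w_{f(k)}$. So *quit* is strictly better there. A maximizer therefore has probability zero of reaching $k$ and playing *go*, and it enters the sink almost surely. ∎
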